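# Minimax Estimation of the Mixing Coefficients of a Markov Chain with a Smooth Copula Density

Claude

*Autonomous unpublished manuscript*

**Abstract**

Limit theorems for dependent data are stated in terms of mixing coefficients, which are unknown in practice. We determine how accurately these coefficients can be estimated from one trajectory of a stationary real-valued Markov chain. The margin is continuous and unknown, the α-mixing coefficients obey a given geometric bound, and the copula density lies in a given Hölder ball of order $s\ge1$. At every fixed lag $h\ge2$, the minimax rate for both $\alpha(h)$ and $\beta(h)$ is $(\log n/n)^{s/(2s+1)}/\log n$. At lag one it is $n^{-s/(2s+1)}$ for $\alpha(1)$ and $(\log n/n)^{s/(2s+2)}/\log n$ for $\beta(1)$. The bivariate copula density at any fixed lag $h\ge2$ has the univariate minimax $L^1$ rate $n^{-s/(2s+1)}$. One rank-based procedure attains all these rates, and the lower bounds hold even when the margin is known.

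**Key words:** Nonparametric estimation; copula density; α-mixing; β-mixing; Markov chain; minimax rate; cut norm.

## 1 Introduction

The autocorrelations of a time series can vanish while its observations remain dependent. The mixing coefficients $\alpha(h)$ and $\beta(h)$ do not have this defect, and they are the usual hypotheses of nonparametric theory. For example, Bouezmarni, Rombouts, and Taamouti (2008) study the Bernstein estimator of a twice differentiable copula density under the condition $\alpha(h)\le\rho^h$. In the copula-based Markov models of Chen and Fan (2006), these coefficients are themselves functionals of a copula density; see Beare (2010) and Longla and Peligrad (2012). One may therefore ask how well the data determine the quantities on which the theory rests.

Several estimators are available. McDonald, Shalizi, and Schervish (2015) estimate β-mixing coefficients by histograms, and Ahsen and Vidyasagar (2014) use quantile bins for independent pairs. Khaleghi and Lugosi (2023) give consistent estimators of $\sum_h\alpha(h)$ and $\sum_h\beta(h)$ for ergodic processes, and Yao (2026) treats φ-mixing. Hsu et al. (2019) estimate the mixing time of a finite reversible chain. The closest work is Grünewälder and Khaleghi (2024). For geometrically ergodic real-valued chains whose pair densities have Besov smoothness $s$, they estimate each $\beta(h)$ at the rate $n^{-[s]/(2[s]+2)}\log n$, where $[s]$ is the integer part of the smoothness. This is essentially the rate of bivariate density estimation. We know of no matching lower bounds, for either coefficient, for chains on a continuous state space.

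In this paper, we find the exact minimax rates, logarithms included, for stationary, geometrically α-mixing real-valued Markov chains with a copula density in a Hölder ball of order $s\ge1$:

| Target | Minimax rate | Case $s=2$ |
|---|---|---|
| $\beta(1)$ | $(\log n/n)^{s/(2s+2)}/\log n$ | $n^{-1/3}(\log n)^{-2/3}$ |
| $\alpha(1)$ | $n^{-s/(2s+1)}$ | $n^{-2/5}$ |
| $\alpha(h)$ and $\beta(h)$, fixed $h\ge2$ | $(\log n/n)^{s/(2s+1)}/\log n$ | $n^{-2/5}(\log n)^{-3/5}$ |
| Lag-$h$ copula density in $L^1$, fixed $h\ge2$ | $n^{-s/(2s+1)}$ | $n^{-2/5}$ |

Thus the bivariate exponent is correct only for $\beta(1)$. Every other α- or β-mixing coefficient can be estimated faster by a power of $n$. Our class and that of Grünewälder and Khaleghi are not nested: we require no smoothness of the margin, but our copula densities are bounded.

The proofs draw on several earlier ideas. The coefficient $\alpha(h)$ is a cut norm, a loss studied for graphons by Klopp and Verzelen (2019). Aït-Sahalia, Fan, and Jiang (2010) use the averaging effect of the Chapman–Kolmogorov equation, and Löffler and Picard (2021) reduce the effective dimension of a transition density under exponential decay of its singular values. For the $L^1$ norm of a Hölder signal in white noise, Lepski, Nemirovski, and Spokoiny (1999) obtain the rate $(n\log n)^{-s/(2s+1)}$ by deconvolution. Han, Jiao, and Mukherjee (2020) show that this order is exact when smoothness is measured in $L^p$ with $p<\infty$. Moment-matching lower bounds come from Lepski, Nemirovski, and Spokoiny (1999) and Cai and Low (2011). Fitting a distribution to debiased functionals appears in Han, Jiao, and Weissman (2018).

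We add two ingredients. The first is a comparison inequality that reduces all lags $h\ge2$ to $L^1$ norms of univariate functions. The second is a Richardson extrapolation across resolution levels, which improves the deconvolution rate by a power of $\log n$ on Hölder balls.

Section 2 defines the model and the estimator. Section 3 proves the upper and lower bounds, and Section 4 discusses their scope.

## 2 Rank-based estimator of the mixing coefficients

Let $X_0,\dots,X_n$ be observations of a stationary real-valued Markov chain with continuous marginal distribution function $F$. The variables $U_i=F(X_i)$ form a Markov chain whose transition density is the copula density $c$ of $(X_0,X_1)$.

We regard functions on $[0,1]^2$ as kernels. Thus $Sv(x)=\int S(x,y)v(y)\,dy$, products and powers of kernels denote composition, and $S^*$ is the transpose. Put $T=c-1$. The margins of $T$ vanish, so the copula density of $(X_0,X_h)$ is $c_h=1+T^h$. Define the cut norm by
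$$\|S\|_\square=\sup_{\|u\|_\infty,\|v\|_\infty\le1}|\langle u,Sv\rangle|=\sup_{\|v\|_\infty\le1}\|Sv\|_1 .$$
The mixing coefficients of a Markov chain are those of the pair $(X_0,X_h)$; see Bradley (2005). Hence
$$\alpha(h)=\sup_{A,B}\Big|\int_{A\times B}T^h\Big|=\tfrac14\|T^h\|_\square,\qquad \beta(h)=\tfrac12\|T^h\|_1. \tag{1}$$

Fix $s\ge1$, $L>0$ and $0<\rho<1$, and let $r=\lceil s\rceil-1$. The norm $\|g\|_s$ is the maximum of the sup norms of the derivatives of order at most $r$ and the $(s-r)$-Hölder constants of those of order $r$. Our model is
$$\mathcal C=\{\text{copula densities }c:\ \|c-1\|_s\le L,\ \ \alpha(h)\le\rho^h\text{ for all }h\ge1\}.$$
It is closed under transposition, that is, under time reversal. We write
$$\varepsilon_n=n^{-s/(2s+1)},\qquad \delta_{n,d}=\frac1{\log n}\Big(\frac{\log n}{n}\Big)^{s/(2s+d)},\qquad\delta_n=\delta_{n,1}.$$
Throughout, $n$ is large. Constants $C$ and the bounds implied by $O$ and $o$ depend only on $(s,L,\rho)$.

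Let $\mathcal L$ be the set of functions on $[0,1]$ with sup norm and Lipschitz constant at most one. We have $\|T^{h+2}\|_\infty\le L^2\|T^h\|_\square$, and $T$ is Lipschitz. Therefore
$$T^h(\cdot,y),\ T^h(x,\cdot)\in C\rho^h\mathcal L\qquad\text{for all }x,y\text{ and }h\ge1. \tag{2}$$

Let $P$ be the law of $(U_0,U_1)$ and $P_n$ the empirical measure of the pairs $(U_{i-1},U_i)$, $1\le i\le n$. Let $\hat P_n$ be the same measure with each $U_i$ replaced by its rank divided by $n+1$. The estimator uses only $\hat P_n$. The *$k$-grid* consists of the intervals $((j-1)/k,j/k]$, or of their products. We denote by $\mathcal S_k$ the functions on $[0,1]$ that are bounded by one and constant on these intervals.

**Smoothing.** For $d\in\{1,2\}$, split each cell of the $k$-grid of $[0,1]^d$ into $(r+1)^d$ equal subcells. On each cell, let $R_kg$ be the unique polynomial of degree at most $r$ in each variable that has the same subcell averages as $g$. The kernel $R_k(x,u)$ is bounded by $Ck^d$, vanishes unless $x$ and $u$ share a cell, and is constant in $u$ on subcells. Since $R_k$ reproduces Taylor polynomials of degree $r$,
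$$\|R_kg-g\|_\infty\le C\|g\|_sk^{-s}. \tag{3}$$

**Estimation of an $L^1$ norm.** We estimate $\|g\|_1$ in two cases: $g=Tv$ with $v\in\mathcal L$ and $d=1$, and $g=T$ with $d=2$. Set
$$k_0=\lceil(n/\log n)^{1/(2s+d)}\rceil,\quad \sigma=(k_0^d/n)^{1/2},\quad m=\lceil\log_2\log n\rceil,\quad k_*=(r+1)2^mk_0 .$$
On the $k_*$-grid we define a histogram estimate $Y$ of $g$ and an estimate $\hat\tau$ of a local variance $\tau$.

- If $d=1$, let $\tau=c(v^2)-(cv)^2$, where $c$ acts as a kernel. On a cell $I$, put $Y=k_*\hat P_n(1_I\otimes v)-\int v$ and $\hat\tau=k_*\hat P_n(1_I\otimes v^2)-\{k_*\hat P_n(1_I\otimes v)\}^2$.
- If $d=2$, let $\tau=c$. On a cell $I\times I'$, put $\hat\tau=k_*^2\hat P_n(I\times I')$ and $Y=\hat\tau-1$.

In both cases we then truncate $\hat\tau$ to $[0,L+1]$. For $t\in\mathbb R^m$, let
$$K_t=R_{k_0}+\sum_{j=1}^mt_j\,(R_{2^jk_0}-R_{2^{j-1}k_0}),\qquad \hat V_t(x)=\hat\tau(x)\,k_0^{-d}\int K_t(x,u)^2du .$$
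The choice $t=(1,\dots,1)$ has small bias but too much noise. We therefore use small $t_j$ and extrapolate.

Fix a small constant $\eta=\eta(s,L,\rho)>0$, and put $\Lambda=\eta^2\sqrt{\log n}$ and $p_j=j+\lceil\eta2^{-j}\log n\rceil$. Let $t_j$ range over the $p_j+1$ equally spaced nodes from $0$ to $8^{-j}$. Let $w_t$ be the product over $j$ of the corresponding Lagrange basis polynomials evaluated at $1$. The estimator of $\|g\|_1$ is
$$N=\sigma\sum_tw_t\int H\big(K_tY(x)/\sigma,\hat V_t(x)\big)dx,\qquad H(y,V)=\frac2\pi\int_0^\Lambda\frac{1-e^{\theta^2V/2}\cos\theta y}{\theta^2}\,d\theta. \tag{4}$$
We call it $N_v$ when $g=Tv$ and $N_T$ when $g=T$. Applying $N_v$ to the reversed sample gives an estimator $N_v^*$ of $\|T^*v\|_1$.

**The fitted copula.** Let $\Pi$ be the orthogonal projection onto piecewise polynomials of degree at most $r$ on the $l$-grid, where $l=\lceil\delta_n^{-1/(s+1)}\rceil$. Let $\mathcal V$ be a maximal $\delta_n$-separated subset of $\mathcal L$ for the seminorm $\|\Pi v\|_2$. Put $k_1=(r+1)\lceil n^{1/(2s+1)}\rceil$. For $c'=1+T'\in\mathcal C$ with law $P'$, define
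$$\begin{aligned}\Gamma(c')={}&\varepsilon_n^{-1}\sup_{u,v\in\mathcal S_{k_1}}|(\hat P_n-P')(u\otimes v)|+\delta_n^{-1}\sup_{u,v\in\mathcal L}|(\hat P_n-P')(u\otimes v)|\\&+\delta_n^{-1}\max_{v\in\mathcal V}\Big\{\big|N_v-\|T'v\|_1\big|+\big|N_v^*-\|T'^*v\|_1\big|\Big\}.\end{aligned}$$
Let $\hat c$ be the first member of a fixed uniformly dense sequence in $\mathcal C$ with $\Gamma(\hat c)\le\inf_{\mathcal C}\Gamma+1$. We compute $\hat c_h$ and $\hat\alpha(h)$ for $h\ge1$, and $\hat\beta(h)$ for $h\ge2$, from $\hat c$. Finally, $\hat\beta(1)$ is $N_T/2$ truncated to $[0,1]$.

## 3 Main results

We first control the effect of ranking, then analyze (4), and then compare the mixing coefficients of two copulas. These three propositions give the upper bounds. The lower bounds come last.

We begin with some consequences of (2). Suppose that blocks of observations are separated by gaps of at least $C\log n$. Their joint law has a density with respect to the product of their laws, and this density is a product of at most $n$ values of functions $c_h$ with $h\ge C\log n$. For $C$ large,
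$$\text{this density lies in }[1-1/n,\,1+1/n]. \tag{5}$$
Writing $\varphi_i=\varphi(U_{i-1},U_i)$, we also have
$$|\mathrm{Cov}(\varphi_1,\varphi_{1+j})|\le C\rho^j(P|\varphi|)^2,\qquad j\ge2. \tag{6}$$
So a sum of $p$ of the $\varphi_i$ has variance at most $Cp\,P\varphi^2$. Put $\nu=P_n-P$. Using (5), apply Bernstein's inequality separately to odd and even blocks of length of order $\log n$. For $|\varphi|\le1$ and $z\ge1$, this gives
$$\Pr\Big(|\nu\varphi|>C\big\{(zP\varphi^2/n)^{1/2}+z\log n/n\big\}\Big)\le8e^{-z}. \tag{7}$$

Finally, the chain is uniformly ergodic with mixing time at most $C$, so the bounded difference inequality of Paulin (2015, Section 2) applies. If changing one argument changes $W(U_0,\dots,U_n)$ by at most $b$, then
$$\Pr(|W-EW|>z)\le2\exp\{-z^2/(Cnb^2)\}. \tag{8}$$

**Proposition 1 (Rank Approximation).** *There is an event $\Omega$ of probability at least $1-C/n$ on which the following bounds hold for all $k\le n^{2/5}$ and all intervals $I,I'$ of the $k$-grid.*

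*(i) We have*
$$\sup_{u,v\in\mathcal S_k}|(\hat P_n-P)(u\otimes v)|\le C\sqrt{\frac{k+\log n}n},\qquad\sup_{u,v\in\mathcal L}|(\hat P_n-P)(u\otimes v)|\le C\sqrt{\frac{\log n}n}.$$

*(ii) For all $v\in\mathcal L$, with $v_I=kP(1_I\otimes v)$,*
$$|(\hat P_n-P)(1_I\otimes v)-\nu(1_I\otimes(v-v_I))|\le C(n^{-3/4}+k^{-1}n^{-1/2})\log n .$$

*(iii) We have*
$$|(\hat P_n-P)(I\times I')-\nu(I\times I')|\le C(k^{-1/2}n^{-3/4}+k^{-3/2}n^{-1/2})\log n .$$

*Proof.* With probability at least $1-C/n$, for every $j\le n$ and all unions $A,B$ of at most $j$ intervals,
$$|\nu(A\times B)|\le C\big\{(P(A\times B)\,j\log n/n)^{1/2}+j\log^2n/n\big\}. \tag{9}$$
For endpoints that are multiples of $1/n$, this follows from (7) and a union bound over at most $(n+1)^{4j}$ pairs. Inner and outer approximation handles other endpoints and changes $P(A\times B)$ by $O(j/n)$. A union bound over $4^k$ pairs of sign vectors similarly gives
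$$\sup_{u,v\in\mathcal S_k}|\nu(u\otimes v)|\le C\{(k+\log n)/n\}^{1/2},\qquad k\le n^{2/5}. \tag{10}$$
Let $\Omega$ be the event that (9) and (10) hold.

For $0\le a<1$, let $q(a)$ be the $\lfloor(n+1)a\rfloor$-th order statistic of $U_0,\dots,U_n$, the zeroth being $0$. Put $q(1)=1$. By (9), $|q(a)-a|\le\omega:=C(\log n/n)^{1/2}$, and $\omega\le1/k$. For a step function $u$, let $\hat u$ be obtained by moving each jump from $a$ to $q(a)$. Define $\hat I$ in the same way. Then $\hat P_n(u\otimes v)=P_n(\hat u\otimes\hat v)$, so
$$(\hat P_n-P)(u\otimes v)=\nu(u\otimes v)+\nu(\hat u\otimes\hat v-u\otimes v)+P(\hat u\otimes\hat v-u\otimes v). \tag{11}$$

Suppose that $u,v$ are bounded by one and have at most $j\le n^{2/5}$ jumps. Then $\hat u-u$ and $\hat v-v$ vanish outside sets of length at most $j\omega$. Write
$$\hat u\otimes\hat v-u\otimes v=(\hat u-u)\otimes\hat v+u\otimes(\hat v-v),$$
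and apply (9) to the level sets of the positive and negative parts of the factors. We obtain
$$|\nu(\hat u\otimes\hat v-u\otimes v)|\le Cjn^{-3/4}\log n. \tag{12}$$

Since $P_n(\hat I\times[0,1])=1/k+O(1/n)$, it follows that
$$|\hat I|-|I|=-\nu(1_I\otimes1)+O(n^{-3/4}\log n).$$
A function $f\in C\mathcal L$ differs from its average $\bar f_I$ over $I$ by $O(1/k)$ on $I\triangle\hat I$, a set of length at most $2\omega$. Hence
$$\int(1_{\hat I}-1_I)f=-\bar f_I\,\nu(1_I\otimes1)+O(n^{-3/4}\log n+\omega/k). \tag{13}$$

The last term of (11) equals $\int(\hat u-u)\,c\hat v+\int(\hat v-v)\,c^*u$, and both $c\hat v$ and $c^*u$ belong to $C\mathcal L$. Sum (13) over $I$, bounding $\sum_I|\nu(1_I\otimes1)|$ by (10). Together with (10) and (12), this proves the first bound of (i).

Every $v\in\mathcal L$ can be written as $v(0)+\int v'(a)1_{(a,1]}\,da$. By linearity, it suffices to prove (ii) and the second bound of (i) for indicators of intervals $(a,1]$. For such $u,v$, each term of (11) is $O(\omega)$, which completes (i). For (ii), take $u=1_I$. The last term of (11) is $\int(1_{\hat I}-1_I)\,cv+O(\omega/k)$, and the claim follows from (12) and (13).

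For (iii), the symmetric difference of $\hat I\times\hat I'$ and $I\times I'$ consists of a bounded number of rectangles of probability $O(\omega/k)$. By (9), the middle term of (11) is $O(k^{-1/2}n^{-3/4}\log n)$. Because $c$ is Lipschitz, the last term is bounded by $C\big||\hat I||\hat I'|-k^{-2}\big|+C\omega/k^2$. Finally, (9) shows that $|\hat I|$ and $|\hat I'|$ equal $1/k+O(\omega k^{-1/2})$. □

The next proposition gives the accuracy of (4). The exponentially small failure probability will allow a union bound over $\mathcal V$.

**Proposition 2 (Estimation of $L^1$ Norms).** *Let $\eta$ be small enough. If $g=Tv$ with a fixed $v\in\mathcal L$ and $d=1$, or if $g=T$ and $d=2$, then*
$$\Pr\Big(\Omega\cap\big\{\,\big|N-\|g\|_1\big|>C\delta_{n,d}\big\}\Big)\le\exp\big(-n^{1/(2s+2)}\big).$$

*Proof.* In this proof, $\gamma>0$ is a sufficiently small constant depending only on $s$. The constants $C$ do not depend on $\eta$ until $\eta$ is fixed at the end.

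Put $\psi(y)=H(y,0)$. Since $|y|=\frac2\pi\int_0^\infty(1-\cos\theta y)\theta^{-2}d\theta$, we have
$$\big|\psi(y)-|y|\big|\le\frac4{\pi\Lambda},\qquad EH(y+G,V)=\psi(y)\quad\text{if }G\sim\mathcal N(0,V). \tag{14}$$
Also,
$$H(y,V)=\psi(y)-\frac2\pi\int_0^\Lambda\frac{e^{\theta^2V/2}-1}{\theta^2}\cos\theta y\,d\theta,$$
and $\psi'$ is a bounded sine integral. Thus, for $0\le V\le C$, the derivative of $H$ in $V$ and its first three derivatives in $y$ are bounded by $M:=C\Lambda^4e^{C\Lambda^2}\le n^{C\eta}$.

*Step 1: linearization.* Fix a node $t$. Since $t_j\le8^{-j}$ and $d\le2$, the kernel $K_t(x,u)$ is bounded by $Ck_0^d$. It vanishes unless $x$ and $u$ share a cell of the $k_0$-grid, and it is constant in $u$ on the $k_*$-grid.

Put $\mu=K_tg/\sigma$, and define $V$ as $\hat V_t$ with $\tau$ in place of $\hat\tau$. Both $V$ and $\hat V_t$ take values in $[0,C]$. Let $Z(x)=\sqrt n\,\nu\varphi^x$, where
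$$\varphi^x(u,u')=\begin{cases}k_0^{-1/2}K_t(x,u)\{v(u')-v_{I(u)}\},&d=1,\\ k_0^{-1}K_t(x,(u,u')),&d=2,\end{cases}$$
and $I(u)$ is the interval of the $k_*$-grid containing $u$.

By parts (ii) and (iii) of Proposition 1, on $\Omega$,
$$\|K_tY/\sigma-\mu-Z\|_\infty\le(k_0^{1/2}n^{-1/4}+k_0^{-1/2})\,n^{o(1)}.$$
The same parts, with (9) and the Lipschitz property, give $\|\hat\tau-\tau\|_\infty\le\sigma n^{o(1)}+C/k_0$. Since $s\ge1$, we have $k_0\le n^{1/3}$ and $\sigma\le n^{-1/4}$. Both errors are therefore at most $n^{-\gamma}$. So on $\Omega$ the $x$-integral in (4) differs by at most $2Mn^{-\gamma}$ from
$$W_t=\int H(\mu(x)+Z(x),V(x))\,dx .$$

*Step 2: the mean of $W_t$.* Fix $x$ and write $\varphi=\varphi^x$. We have
$$|\varphi|\le Ck_0^{d/2}\le Cn^{1/4},\qquad P|\varphi|\le Ck_0^{-d/2},\qquad\mathrm{Var}\,\varphi_1=V(x)+O(1/k_0),$$
the last because $\tau$ and $cv$ are Lipschitz. The product $\varphi_1\varphi_2$ vanishes unless $d+1$ specified variables among $U_0,U_1,U_2$ fall in specified intervals of length $1/k_0$. Their joint density is bounded, so $E|\varphi_1\varphi_2|\le C/k_0$. With (6), a sum of any $p$ of the $\varphi_i$ has variance $p\{V(x)+O(1/k_0)\}$.

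Split the sum defining $Z(x)$ into blocks of $\lceil n^{1/10}\rceil$ terms separated by gaps of order $\log n$. We change the expectation of $H(\mu(x)+Z(x),V(x))-H(\mu(x),V(x))$ in four stages.

- Deleting the gaps and the incomplete final block costs at most $CMn^{-1/20}\sqrt{\log n}$.
- Making the blocks independent costs at most $CM/n$, by (5).
- Replacing the blocks by Gaussian variables, by Lindeberg's method, costs at most $CM$ times the sum of their third absolute moments. Each normalized block is bounded by $Cn^{1/10+1/4-1/2}$ and the variances have a bounded sum. The cost is thus at most $CMn^{-3/20}$.
- Changing the resulting Gaussian variance to $V(x)$ costs at most $CM(k_0^{-1}+n^{-1/10}\log n)$.

By (14), we conclude that $|EW_t-\int\psi(K_tg/\sigma)|\le Mn^{-\gamma}$.

*Step 3: concentration.* For every $(u,u')$ we have $\int|\varphi^x(u,u')|dx\le Ck_0^{-d/2}$. Changing one $U_i$ therefore changes $W_t$ by at most $CM(nk_0^d)^{-1/2}$. By (8),
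$$\Pr(|W_t-EW_t|>Mn^{-\gamma})\le2\exp(-k_0^dn^{-2\gamma}/C).$$
There are $\prod_j(p_j+1)=n^{o(1)}$ nodes, and $d/(2s+d)>1/(2s+2)$. Hence, on $\Omega$ and outside an event of the stated probability,
$$\Big|N/\sigma-\sum_tw_t\int\psi(K_tg/\sigma)\Big|\le4Mn^{-\gamma}\sum_t|w_t|. \tag{15}$$

*Step 4: extrapolation.* Take $p+1$ equally spaced nodes from $0$ to $a\le1$. The absolute values at $1$ of their Lagrange basis polynomials sum to at most
$$\sum_{i=0}^p\frac{(p/a)^p}{i!\,(p-i)!}\le(2e/a)^p.$$
Consequently
$$\sum_t|w_t|\le\prod_{j=1}^m(2e8^j)^{p_j}\le\exp(C\eta\log n+Cm^3)=n^{C\eta+o(1)}. \tag{16}$$

Fix $x$ and let $\mu_j=(R_{2^jk_0}-R_{2^{j-1}k_0})g(x)/\sigma$. By (3), $|\mu_j|\le C2^{-j}\sqrt{\log n}$. Thus $e^2\Lambda|\mu_j|\le p_j$ when $\eta$ is small. For $0\le\theta\le\Lambda$, the error in extrapolating $t_j\mapsto e^{\mathrm i\theta\mu_jt_j}$ to $t_j=1$ is at most
$$\frac{|\theta\mu_j|^{p_j+1}}{(p_j+1)!}\le(\theta/\Lambda)^2e^{-p_j}\le(\theta/\Lambda)^2e^{-j}.$$
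The function $t\mapsto e^{\mathrm i\theta K_tg(x)/\sigma}$ is the product of these factors and a constant of modulus one. Therefore
$$\Big|\sum_tw_te^{\mathrm i\theta K_tg(x)/\sigma}-e^{\mathrm i\theta R_{2^mk_0}g(x)/\sigma}\Big|\le\prod_{j\ge1}\{1+(\theta/\Lambda)^2e^{-j}\}-1\le(\theta/\Lambda)^2 .$$
Take real parts, use $\sum_tw_t=1$, and integrate against $2/(\pi\theta^2)$. This gives
$$\Big|\sum_tw_t\psi(K_tg(x)/\sigma)-\psi(R_{2^mk_0}g(x)/\sigma)\Big|\le\frac2{\pi\Lambda}. \tag{17}$$

By (16), we can fix $\eta$ so small that also $M\sum_t|w_t|\le n^{\gamma/2}$. Then (3), (14), (15) and (17) yield
$$\big|N-\|g\|_1\big|\le4\sigma n^{-\gamma/2}+2\sigma/\Lambda+C(2^mk_0)^{-s}\le C\delta_{n,d}.$$
□

The following deterministic result explains why the dimension drops from lag two onward.

**Proposition 3 (Comparison at Higher Lags).** *Let $1+T$ and $1+T'$ belong to $\mathcal C$. Put $D=T'-T$ and*
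$$\Delta=\sup_{u,v\in\mathcal L}\max\Big\{\big|\|T'v\|_1-\|Tv\|_1\big|,\ \big|\|T'^*v\|_1-\|T^*v\|_1\big|,\ |\langle u,Dv\rangle|\Big\}.$$
*Let $\|\cdot\|$ be either the cut norm or the $L^1$ norm. For every $h\ge2$,*
$$\|T'^h-T^h\|_1\le Ch\rho^h\|D\|_\square,\qquad\big|\|T'^h\|-\|T^h\|\big|\le Ch\rho^h\Delta .$$

*Proof.* For any bounded kernel $S$,
$$\|DS\|_1=\int\|D\,S(\cdot,y)\|_1\,dy\le\|D\|_\square\|S\|_\infty .$$
By transposition, the same bound holds for $SD$. Since $h\ge2$, each term of
$$T'^h-T^h=\sum_{j=0}^{h-1}T'^jDT^{h-1-j}$$
has a bounded kernel on at least one side of $D$. The first inequality now follows from (2).

For the second, suppose that $S(\cdot,y)\in b\mathcal L$ for every $y$. Then
$$\big|\|T'S\|-\|TS\|\big|\le b\Delta. \tag{18}$$
For the $L^1$ norm, apply the definition of $\Delta$ to $S(\cdot,y)$ and integrate in $y$. For the cut norm, apply it to $Sv$, which belongs to $b\mathcal L$ whenever $\|v\|_\infty\le1$. Both norms are invariant under transposition. So we also have $\big|\|ST'\|-\|ST\|\big|\le b\Delta$ if $S(x,\cdot)\in b\mathcal L$ for every $x$.

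Apply (18) with $S=T'^{h-1}$, and then its transposed form with $S=TT'^{h-2}$. By (2),
$$\big|\|T'^h\|-\|TT'^{h-2}T\|\big|\le C\rho^h\Delta .$$
Finally,
$$TT'^{h-2}T-T^h=\sum_{j=0}^{h-3}(TT'^j)\,D\,T^{h-2-j}.$$
At any point $(x,y)$, the $j$-th term equals $\langle u,Dv\rangle$ with $u\in C\rho^j\mathcal L$ and $v\in C\rho^{h-j}\mathcal L$. The sum is thus bounded uniformly by $Ch\rho^h\Delta$. □

We can now state the accuracy of the estimator at all lags simultaneously.

**Theorem 1 (Upper Bounds).** *Let $s\ge1$, $L>0$ and $0<\rho<1$, and let $\eta$ be small enough. For every $c\in\mathcal C$ and every continuous $F$, with probability at least $1-C/n$,*
$$\|\hat c-c\|_\square+|\hat\alpha(1)-\alpha(1)|\le C\varepsilon_n,\qquad|\hat\beta(1)-\beta(1)|\le C\delta_{n,2},$$
*and, for all $h\ge2$,*
$$\|\hat c_h-c_h\|_1\le Ch\rho^h\varepsilon_n,\qquad|\hat\alpha(h)-\alpha(h)|+|\hat\beta(h)-\beta(h)|\le Ch\rho^h\delta_{n,1}.$$
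*The same bounds hold in expectation.*

*Proof.* The set $\Pi\mathcal L$ lies in the unit ball of a space of dimension $(r+1)l$. Hence
$$\log|\mathcal V|\le Cl\log n=n^{s/\{(s+1)(2s+1)\}+o(1)}=o\big(n^{1/(2s+2)}\big).$$
Apply Proposition 2 to $g=T$ and to every $v\in\mathcal V$, for the sample and for its reversal. Together with Proposition 1(i), this gives an event of probability at least $1-C/n$ on which $\Gamma(c)\le C$ and the bound for $\hat\beta(1)$ holds. On that event $\Gamma(\hat c)\le C$ as well. Put $T'=\hat c-1$ and $D=T'-T$.

Let $R$ be the univariate operator $R_{k_1/(r+1)}$. Its bivariate version maps $D$ to $RDR^*$, so (3) gives $\|D-RDR^*\|_\infty\le C\varepsilon_n$. Moreover, $R^*u\in C\mathcal S_{k_1}$ whenever $\|u\|_\infty\le1$. The first term of $\Gamma$ therefore gives
$$\|D\|_\square\le C\varepsilon_n+C\sup_{u,v\in\mathcal S_{k_1}}|\langle u,Dv\rangle|\le C\varepsilon_n .$$

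Next, given $v\in\mathcal L$, choose $v_0\in\mathcal V$ with $\|\Pi(v-v_0)\|_2\le\delta_n$. If $f$ is a row or column of $T$ or $T'$, then
$$|\langle f,v-v_0\rangle|\le\|f-\Pi f\|_2\,\|(v-v_0)-\Pi(v-v_0)\|_2+\|f\|_2\,\delta_n\le Cl^{-s-1}+C\delta_n\le C\delta_n .$$
So replacing $v$ by $v_0$ changes each $L^1$ norm in the definition of $\Delta$ by at most $C\delta_n$. The last two terms of $\Gamma$ now give $\Delta\le C\delta_n$. The remaining bounds follow from (1) and Proposition 3.

On the complementary event, every loss at lag $h$ is at most $C\rho^h$ by (2). This proves the statement about expectations. □

None of these rates can be improved.

**Theorem 2 (Lower Bounds).** *Let $s\ge1$, $L>0$ and $0<\rho<1$, and fix $h\ge2$. Even if $F$ is known, the maximal expected error over $\mathcal C$ of any estimator is, for large $n$, at least a positive constant times*

- *$\varepsilon_n$ for $\alpha(1)$, for $c$ in cut norm, and for $c_h$ in $L^1$;*
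- *$\delta_{n,2}$ for $\beta(1)$;*
- *$\delta_{n,1}$ for $\alpha(h)$ and for $\beta(h)$.*

*The constant depends only on $(s,L,\rho,h)$.*

*Proof.* Fix a nonzero smooth function $b$ with compact support in $(0,1)$, $|b|\le1$ and $b(1-u)=-b(u)$. Put $b_j(u)=b(ku-j+1)$ for $1\le j\le k$, and let $a=a_0k^{-s}$ with a small constant $a_0>0$. All coefficients $\theta$ below lie in $[-1,1]$. We use two families of chains, each of which can be simulated from independent observations.

*Family I.* Let
$$S=a\sum_{j,j'}\theta_{jj'}\,b_j\otimes b_{j'},\qquad T(x,y)=S(2x,2y-1).$$
Then $T$ is supported on $\{x<1/2<y\}$. We have $T^2=0$, $\alpha(1)=\|S\|_\square/16$ and $\beta(1)=\|S\|_1/8$.

The likelihood is $\prod_i\{1+T(U_{i-1},U_i)\}$. Its nontrivial factors correspond to upcrossings of $1/2$, and these involve disjoint pairs of observations. It follows that the variables $1\{U_i>1/2\}$ are independent fair bits. Given these bits, the rescaled upcrossing pairs are independent with density $1+S$, and the other points are independent and uniform on their halves. So the trajectory can be simulated, without knowing $\theta$, from $n$ independent draws from $1+S$.

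*Family II.* Let $f=a\sum_j\theta_jb_j$ and $\phi(y)=b(2y-1)$. For a small constant $\lambda>0$, put
$$T(x,y)=\{f(2x)+\lambda\phi(x)\}\,\phi(y).$$
With $\kappa=\lambda\|\phi\|_2^2$ we have $T^h=\kappa^{h-1}T$. The cut norm and the $L^1$ norm agree on kernels of rank one, so
$$4\alpha(h)=2\beta(h)=\kappa^{h-1}\|\phi\|_1\big(\tfrac12\|f\|_1+\lambda\|\phi\|_1\big). \tag{19}$$

The position of a point $U_{i-1}\le1/2$ enters the likelihood only through the factor $1+f(2U_{i-1})\phi(U_i)$. Hence the joint law of the bits, the points above $1/2$ and $U_n$ does not depend on $f$. Given these, the remaining points $2U_{i-1}$ are independent with densities $1+\phi(U_i)f$. Such a point is obtained by drawing from $1+f$ and reflecting within the grid interval with probability $(1-\phi(U_i))/2$. So this trajectory can be simulated from $n$ independent draws from $1+f$.

For small $a_0$ and $\lambda$, both families have zero margins, $\|T\|_s\le L$ and $\|T\|_\infty\le\rho$. Thus $1+T\in\mathcal C$. It suffices to prove the lower bounds for the independent samples.

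*The coefficient $\alpha(1)$.* In Family I, take $k=\lceil n^{1/(2s+1)}\rceil$ and $\theta_{jj'}=\xi_j\xi'_{j'}$, with independent uniform signs $\xi_j,\xi'_{j'}$. Then $\alpha(1)=a\|b\|_1^2/16$, which has order $\varepsilon_n$.

Let $G,G'$ be independent sums of $k$ uniform signs, and put $z=na^2\|b\|_2^4/k\le a_0^2\le1/2$. The $\chi^2$ divergence of the mixture from the law with $S=0$ satisfies
$$1+\chi^2=E\Big(1+\frac{zGG'}{nk}\Big)^n\le Ee^{zGG'/k}\le Ee^{z^2G^2/(2k)}\le(1-z^2)^{-1/2}.$$
The total variation distance is therefore below $1/2$. Since $\alpha(1)=0$ when $S=0$, the bound follows.

*The densities.* In Family II, take the same $k$ and $\theta\in\{-1,1\}^k$. At any fixed lag and in either norm, the distance between two copula densities is a constant times $a/k$ times the Hamming distance between their sign vectors. For neighboring sign vectors, the $\chi^2$ divergence of one draw is at most $Ca^2/k\le Ca_0^2/n$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a risk of order at least $a$, and so of order at least $\varepsilon_n$.

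*The remaining coefficients.* For $\beta(1)$, use Family I and $d=2$. For lag $h\ge2$, use Family II and $d=1$. Take $k=\lceil(n/\log n)^{1/(2s+d)}\rceil$, so that $na^2/k^d\le\log n$. By (19) and the formula for $\beta(1)$, each target is an affine function, with fixed positive slope, of
$$\Theta=ak^{-d}\sum|\theta|,$$
where the sum runs over the $k^d$ cells.

Let $p=2\lceil4\log n\rceil$. There are probability measures $\pi_0,\pi_1$ on $[-1,1]$ whose moments agree up to order $p$ and whose first absolute moments differ by at least $1/(Cp)$. This is Lemma 1 of Cai and Low (2011), combined with Bernstein's theorem that the best uniform approximation of $|\theta|$ by polynomials of degree $p$ has error of order $1/p$.

Draw all the coefficients independently from $\pi_0$, or all from $\pi_1$. The two means of $\Theta$ differ by at least $a/(C\log n)$, which has order $\delta_{n,d}$. Its standard deviations are at most $ak^{-d/2}=o(a/\log n)$. It remains to show that the two mixtures cannot be distinguished.

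The cell labels of the $n$ draws are uniform whatever the coefficients are. Given the labels, both mixtures factor over cells. Consider a cell containing $J$ draws, and put $\zeta=a^2\|b\|_2^{2d}\le a^2$ and $\pi=\pi_0-\pi_1$. Relative to the uniform law, the squared $L^2$ distance between its two mixture densities is
$$\iint(1+\zeta\theta\theta')^J\,\pi(d\theta)\,\pi(d\theta')=\sum_{j>p}\binom Jj\zeta^j\Big(\int\theta^j\,d\pi\Big)^2\le4\sum_{j>p}\binom Jja^{2j}.$$
Now $E\binom Jj\le(n/k^d)^j/j!$. Summing over cells and using Jensen's inequality, the $L^1$ distance between the two mixtures is at most
$$2k^d\Big(\sum_{j>p}\frac{(\log n)^j}{j!}\Big)^{1/2}\le2k^d\Big(\sum_{j>p}e^{-j}\Big)^{1/2}\le2k^dn^{-4}\to0 .$$
Thus, under one of the two priors, any estimator of $\Theta$ errs by at least a quarter of the difference of the means with probability at least $1/2-o(1)$. □

The two theorems also cover the sums studied by Khaleghi and Lugosi (2023). The bounds of Theorem 1 are summable in $h$, and all coefficients beyond lag one vanish in Family I. Hence the minimax rates over $\mathcal C$ are $\varepsilon_n$ for $\sum_{h\ge1}\alpha(h)$ and $\delta_{n,2}$ for $\sum_{h\ge1}\beta(h)$.

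## 4 Conclusion

We have determined the minimax rate for every α- and β-mixing coefficient of a stationary, geometrically α-mixing real-valued Markov chain whose copula density lies in a Hölder ball of order $s\ge1$. Only $\beta(1)$ has the exponent of a bivariate problem. From lag two onward, the two coefficients are equally hard to estimate, and both are easier than $\alpha(1)$ by a power of $\log n$. Not knowing the margin changes none of the rates.

The estimator requires $(s,L,\rho)$, and we make no claim that it can be computed efficiently. The class excludes unbounded copula densities, and therefore tail dependence. Adaptation to the smoothness, unbounded densities and chains of higher order are not treated here.
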